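# Self-Regulating Quadratic Clients Settle with One Local Step and Are Undecidable with Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning with self-regulating clients, a client sits out a round when its loss on the global model is high. The known guarantee is an $O(1/T)$ term plus a non-vanishing bias. We determine how sharp such a guarantee can be when losses are quadratic, gradients are exact, and the $m$ clients of lowest loss participate. With one local step of size at most $1/(4L)$ and non-summable step sizes, the participating set always becomes constant for convex losses that are bounded below. For rational data and a constant step size, the outcome is also computable. With two or more local steps, both statements fail. We construct one finite federation, with condition number arbitrarily close to 1, for which it is undecidable from the initial model whether the bad clients ever leave. This holds for constant step sizes and for the standard $1/t$ schedule. Consequently, no computable bias term is sharp, and even on runs that converge to the optimum, the constant in front of $1/T$ has no computable bound.

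## 1 INTRODUCTION

FedSRC (Talukder et al., 2025) protects federated averaging from corrupted data with a checkpoint at each client. Clients with high loss abstain, and the user chooses the percentage to block. Its convergence theorem adapts the selection-skew analysis of Cho et al. (2022). It bounds the error by $O(1/T)$ plus a bias term that depends on the skews of the good and bad clients.

That bias is a worst case over the models that might be visited, whereas the purpose of the checkpoint is that bad clients eventually stop participating. One would therefore like to improve the theorem in three ways: show that the participating set settles, replace the bias by that of the final set, and bound the time needed to get there.

We show that the number of local steps decides whether this is possible.

- **One local step.** For convex quadratic losses, exact gradients and small non-summable steps, the participating set always settles. No non-degeneracy condition is needed. With rational data and a constant step size, the final set and the settling time are computable (Theorem 1).
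- **Two or more local steps.** Client drift lets a fixed federation of quadratics simulate a universal computer, and all three improvements are impossible in the worst case (Theorem 2 and Corollary 1). This remains so when the good clients share a minimizer, the bad fraction is arbitrarily small, and the blocking percentage equals the bad fraction.

We keep the loss ranking and blocking percentage of FedSRC, and omit its heterogeneity index and its estimation of a threshold from loss statistics.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

**Protocol.** Client $k$ has a loss $F_k:\mathbb R^d\to\mathbb R$. In round $t=0,1,\dots$, the *cohort* $S^{(t)}$ consists of the $m$ clients with the smallest $F_k(w^{(t)})$, with ties going to the smaller index. Each member takes $\tau$ exact gradient steps from $w^{(t)}$, of sizes $\eta_{t\tau},\dots,\eta_{t\tau+\tau-1}$. The average of the resulting models is $w^{(t+1)}$. The run *settles* if $S^{(t)}$ is eventually constant.

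**Error.** Let $\mathcal G$ be the set of good clients and $F_g$ their average loss. We write $\operatorname{err}(w)=F_g(w)-\min F_g$.

**Theorem 1.** Let $\tau=1$. Suppose each $F_k$ is a quadratic that is bounded below, with $0\preceq\nabla^2F_k\preceq LI$. Suppose $0<\eta_t\le 1/(4L)$ and $\sum_t\eta_t=\infty$.

(a) For every $m$ and every initial model, the run settles and converges to a minimizer of the final cohort's average loss.

(b) For rational data and a constant rational step size, an algorithm computes the final cohort, the round from which it is constant, and the limit.

In the next theorem the strong convexity parameter is $\mu=1$. A schedule is *admissible* if

$$0<\eta_{i+1}\le\eta_i\le\frac1{4L}\qquad\text{and}\qquad\frac1{\eta_{i+1}}\le\frac1{\eta_i}+1\qquad\text{for all }i.$$

This includes constant steps. It also includes the schedule $\eta_i=1/(\mu(i+\gamma))$, $\gamma\ge4L$, used in the analysis of FedSRC.

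A *two-counter machine* is a finite program acting on two nonnegative integers. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. There is such a machine $\mathcal M$ for which it is undecidable, given $n$, whether $\mathcal M$ halts from $(n,0)$ (Minsky, 1967, Chapter 14). We fix this machine.

**Theorem 2.** There are absolute constants $d$ and $b$ with the following property. For every rational $L\in(1,2]$ and every cohort size $m\ge2$, there are $m$ good and $b$ bad clients on $\mathbb R^d$ such that:

- every loss is a rational quadratic whose Hessian is diagonal with entries in $[1,L]$;
- the good clients share a minimizer.

From $\tau\ge2$, a rational $\eta_0$ and $n$, one can compute a rational initial model in the unit ball such that, for every admissible schedule starting with $\eta_0$:

(a) If $\mathcal M$ halts on $n$, then eventually $S^{(t)}=\mathcal G$, and $\operatorname{err}(w^{(t)})=O(t^{-2})$.

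(b) If $\mathcal M$ does not halt on $n$, then the run never settles and every cohort contains two bad clients.

(c) If $\mathcal M$ executes at least $t$ non-halting instructions, then $\operatorname{err}(w^{(t)})\ge1/2$.

**Corollary 1.** Fix these clients, any $\tau\ge2$, and any admissible schedule with rational $\eta_0$. Let the initial model $w$ range over the rational points of the unit ball.

(a) It is undecidable whether the run settles, whether the bad clients eventually leave, and whether the error tends to zero.

(b) Suppose a computable rational function $B(w)$ always bounds $\limsup_t\operatorname{err}(w^{(t)})$. Then $B(w)\ge1/2$ for infinitely many $w$ from which the error tends to zero.

(c) No computable function $C(w)$ satisfies $\operatorname{err}(w^{(T)})\le C(w)/T$ for all $T\ge1$ on all runs whose error tends to zero.

## A THEORETICAL ANALYSIS - ONE LOCAL STEP

The proof uses the finite-length argument of Łojasiewicz, in the discrete form of Attouch et al. (2013). We apply it first to the iterates and then to rescaled iterates, removing one dimension at a time. Dividing the objective by a power of the distance to the limit is an idea from the proof of the gradient conjecture (Kurdyka et al., 2000).

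### A.1 PRELIMINARY LEMMAS

Let $f=\min_jf_j$ be the minimum of finitely many quadratics. A *greedy run* is a sequence with

$$j_t\in\arg\min_jf_j(w_t),\qquad g_t=\nabla f_{j_t}(w_t),\qquad w_{t+1}=w_t-\eta_tg_t,$$

where $\eta_t>0$ and $\sum_t\eta_t=\infty$. An index is *recurrent* if it is used infinitely often. The first lemma does not assume convexity.

**Lemma 1.** Suppose $\|\nabla^2f_j\|\le L$, $\eta_t\le1/(2L)$, and $f(w_t)$ is bounded below. Then $f(w_t)$ decreases to a limit $f_\infty$ and $w_t$ converges to a point $\bar w$. Every recurrent $j$ satisfies $\nabla f_j(\bar w)=0$ and $f_j(\bar w)=f_\infty$. Moreover, for some $C$ and all large $t$,

$$\|w_t-\bar w\|^2\le C\,(f(w_t)-f_\infty).$$

*Proof.* Smoothness of $f_{j_t}$ at $w_t$ and of $f_{j_{t+1}}$ at $w_{t+1}$ gives

$$f(w_{t+1})\le f(w_t)-\eta_t\Big(1-\frac{L\eta_t}2\Big)\|g_t\|^2,\tag{1}$$

$$f(w_t)\le f(w_{t+1})+\eta_t\langle g_{t+1},g_t\rangle+\frac{L\eta_t^2}2\|g_t\|^2.\tag{2}$$

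By (1), $f_\infty$ exists, and $e_t=f(w_t)-f_\infty$ satisfies $\eta_t\|g_t\|^2\le2(e_t-e_{t+1})$. In particular, $\liminf\|g_t\|=0$.

Adding (1) and (2) gives $\|g_{t+1}\|\ge(1-L\eta_t)\|g_t\|$, so

$$\|g_t\|^2-\|g_{t+1}\|^2\le2L\eta_t\|g_t\|^2\le4L(e_t-e_{t+1}).$$

Summing from $t$ up to times at which the gradient tends to zero yields $\|g_t\|^2\le4Le_t$. Hence $g_t\to0$.

Let $j$ be recurrent. The affine map $\nabla f_j$ has closed range and takes arbitrarily small values, so it vanishes somewhere. Let $\nu_j$ be the value of $f_j$ there. Diagonalizing the Hessian gives $|f_j-\nu_j|\le C_0\|\nabla f_j\|^2$ for some $C_0$, and therefore $\nu_j=f_\infty$. Thus $e_t\le C_0\|g_t\|^2$ for all large $t$. For such $t$ with $e_t>0$,

$$\|w_{t+1}-w_t\|\le\frac{2(e_t-e_{t+1})}{\|g_t\|}\le4\sqrt{C_0}\,\big(\sqrt{e_t}-\sqrt{e_{t+1}}\big).$$

If $e_t=0$, then $g_t=0$ and the outer inequality still holds. Summing proves convergence and the distance bound. The remaining claims follow by continuity. $\square$

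**Lemma 2.** Suppose $f_j(w)=\frac12w^\top H_jw$ with $0\preceq H_j\preceq LI$, that $\eta_t\le1/(4L)$, and that every index is recurrent. Then, for every $t$, the vector $H_jw_t$ does not depend on $j$.

*Proof.* We use induction on the dimension. The claim is trivial if $w_0=0$. Otherwise every $w_t$ is nonzero, and we set $R_t=2f(w_t)/\|w_t\|^2$.

The number $R_t$ is a weighted mean of the eigenvalues $h$ of $H_{j_t}$. A gradient step multiplies the weights by $(1-\eta_th)^2$, which decreases in $h$, so it cannot increase this mean. Passing to the best index cannot increase it either. Hence $R_t$ decreases to some $\lambda\in[0,L]$.

Put $v_t=w_t/\prod_{i<t}(1-\eta_i\lambda)$. Then

$$v_{t+1}=v_t-\frac{\eta_t}{1-\eta_t\lambda}(H_{j_t}-\lambda I)v_t.$$

This is a greedy run for the quadratics $\frac12v^\top(H_j-\lambda I)v$, with steps at most $1/(3L)$. Its values are $\frac12(R_t-\lambda)\|v_t\|^2\ge0$. By Lemma 1, $v_t\to\bar v$ with $H_j\bar v=\lambda\bar v$ for every $j$, and the limiting value is zero.

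If $\bar v=0$, the distance bound gives $1\le\frac C2(R_t-\lambda)$ for all large $t$, which is impossible. So $\bar v$ is a common eigenvector with a common eigenvalue.

Every $H_j$ preserves $\bar v^\perp$, and the component along $\bar v$ contributes equally to every $f_j$. The projection of $w_t$ onto $\bar v^\perp$ is therefore a greedy run with the same indices. The induction hypothesis applies to it and proves the claim. $\square$

### A.2 PROOF OF THEOREM 1

For $|S|=m$, let $F_S$ be the average loss of $S$. The selected cohort minimizes $F_S(w^{(t)})$, and among the minimizers it is the unique one with the least sum of indices. When $\tau=1$, the protocol is therefore a greedy run for the functions $F_S$.

Discard the non-recurrent cohorts and the initial rounds up to their last use. By Lemma 1, every remaining cohort has

$$F_S(w)=f_\infty+\tfrac12(w-\bar w)^\top H_S(w-\bar w).$$

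By Lemma 2, all these functions take the same value at every remaining iterate. If there were two recurrent cohorts, each would have a smaller index sum than the other. So there is only one, and $\bar w$ minimizes its loss. This proves (a).

For (b), simulate the protocol in rational arithmetic. In each round, test as follows whether the current cohort $S$ is final. Suppose $S$ were used for $i$ more rounds. After diagonalizing $H_S$, each difference $F_k-F_l$ along this trajectory has the form $\sum_ja_j\rho_j^{\,i}$. Here the $a_j$ and the distinct $\rho_j>0$ are computable real algebraic numbers.

Such a sum either vanishes identically or has the sign of its dominant term beyond a computable $i$. We can thus decide whether $S$ wins all future comparisons. By (a), the test eventually succeeds. The limit is then the orthogonal projection of the current model onto $\arg\min F_S$. $\square$

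## B MACHINE AND CLIENT DESCRIPTION

We first translate $\mathcal M$ into a machine that pours liquid between tanks, and then realize that machine with clients. Storing a counter as an exponent and doubling by timed transfers is a technique from hybrid automata (see Henzinger et al., 1998). Here all tanks are also doubled after every instruction, so that bounded timing errors do no harm.

### B.1 THE POURING MACHINE

There are four *main* tanks $A_1,B_1,A_2,B_2$ and three *scratch* tanks $I,J,K$. We use the same letter for a tank and its real-valued content.

Each state $q$ fills some tanks and drains others at unit rate. We record this in a vector $\mathbf r(q)\in\{-1,0,1\}^7$. When a drained tank $V$ reaches zero, the machine moves to a state $\operatorname{next}(q,V)$. The state $\mathsf{halt}$ has $\mathbf r=0$. We write a state as "drained $\to$ filled" and use two routines.

**Double($V$).** This consists of the four states

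$$V\to\{I,J\},\qquad I\to K,\qquad J\to V,\qquad K\to V.$$

**Compare($A_i,B_i$).** This consists of the three states

$$\{A_i,B_i\}\to I,\qquad I\to K,\qquad K\to\{A_i,B_i\}.$$

There are two copies of the last two states, to remember which tank emptied first.

**Program.** The counter value $n_i$ is represented by $A_i/B_i=\frac23\,2^{n_i}$. An increment is Double($A_i$). A zero test is Compare($A_i,B_i$). If $B_i$ emptied first, the counter is positive, and Double($B_i$) decrements it. Every non-halting instruction ends by doubling all four main tanks, so it uses at most six routines.

Inspecting the routines shows the following property:

$$\text{the state }\operatorname{next}(q,V)\text{ neither fills nor drains }V.\tag{3}$$

### B.2 CLIENT LOSSES

**Coordinates.** The model has one coordinate $z$, two coordinates $x_V,y_V$ for each tank, and two coordinates $c_q,c'_q$ for each state. The content of a tank is

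$$V=\log_2(x_V/y_V).$$

Let $w^*$ have $z=1$ and all other coordinates zero. Put $\delta=(L-1)/4$.

**Anchors.** There are $m-2$ good clients with loss $F_0(w)=\frac12\|w-w^*\|^2$.

**Teams.** The remaining clients form teams of two. Each state $q$ owns one *worker* team, and one *detector* team for each tank that it drains. The worker of $\mathsf{halt}$ is good, and all other teams are bad. Thus $d$ and $b$ depend only on $\mathcal M$.

A team assigns a *level* $\ell_i$ to each coordinate other than $z$, as in Table 1. Its base loss is

$$F_0(w)+\frac\delta2\sum_i\ell_iw_i^2.$$

Table 1: Levels of a team owned by state $q$

| Coordinates | Case | Levels |
|---|---|---|
| $(c_p,c'_p)$ | $p=q$ | $(2,2)$ |
| $(c_p,c'_p)$ | $p\ne q$ | $(3,3)$ |
| $(x_V,y_V)$ | $q$ leaves $V$ unchanged | $(2,2)$ |
| $(x_V,y_V)$ | $q$ fills $V$ | $(2,3)$ |
| $(x_V,y_V)$ | $q$ drains $V$, and the team is not the detector for $V$ | $(3,2)$ |
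| $(x_V,y_V)$ | the team is the detector for $V$ | $(4,1)$ |

Both members of the good team have the base loss. All good losses therefore attain their minimum, zero, at $w^*$.

**Targets.** Each bad team has a *target* state $p$. The worker of $q$ has target $q$, and the detector for $V$ has target $\operatorname{next}(q,V)$. The two members have the losses

$$\text{base loss}+\frac m2z\ \pm\Big[\frac\delta2\big(c_p^2-c_p'^2\big)+c_p-c'_p\Big].\tag{4}$$

All Hessians are diagonal with entries in $[1,1+4\delta]=[1,L]$.

The bracket in (4) vanishes when $c_p=c'_p$, so the checkpoint does not see it. It also cancels in the team's average gradient. It acts only through the second and later local steps.

**Indices.** Anchors come first, then workers, then detectors. Teammates have consecutive indices.

## C THEORETICAL ANALYSIS - SEVERAL LOCAL STEPS

Local steps on unequal quadratics are known to produce a drift (Karimireddy et al., 2020; Pathak and Wainwright, 2020). We use this drift to store the state of the pouring machine, at the scale of the current step size.

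### C.1 PRELIMINARY LEMMAS

Fix $\tau\ge2$ and an admissible schedule. Let $s_t=\eta_{t\tau}$. The *duration* of a stretch of rounds is the sum of their $s_t$. Admissibility gives $s_t\le1/4$ and $\sum_ts_t=\infty$. Define

$$\alpha=\frac{\delta}{4m\tau},\qquad u_p=\frac{c_p}{s_t},\qquad\varrho^2=\sum_V(x_V^2+y_V^2).$$

Choose an integer $\Theta\ge1$ with $\tau^3e^{-2\delta\Theta/m}\le\alpha/4$, and put $E=4\tau(\Theta+1)$.

The model in round $t$ is *regular* if, for all $p$ and $V$,

$$z=0,\qquad c_p=c'_p,\qquad0\le u_p\le\tau^3,\qquad x_V,y_V>0,\qquad\varrho\le\alpha s_t/4.$$

It is *locked at $q$* if it is regular, $u_q\ge\alpha$, and $u_p\le\alpha/4$ for all $p\ne q$.

**Lemma 3.** At a regular model, the cohort consists of the anchors and one team. Moreover:

(a) If $u_q\ge\alpha/2$ and $u_p\le\alpha/4$, then no team of $p$ is selected.

(b) The detector for $V$ ranks ahead of the worker of the same state exactly when $V<0$.

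*Proof.* Whenever $c_p=c'_p$ for all $p$, both members of a team of $q$ have loss

$$F_0(w)+\delta\Big(3\sum_pc_p^2-c_q^2\Big)+Q+\frac m2z\,\mathbf 1[\text{the team is bad}].\tag{5}$$

Here $Q\in[0,2\delta\varrho^2]$ is the contribution of the tank levels. For $z\ge0$, this loss is at least $F_0(w)$. The anchors are therefore selected, and the ordering of indices gives the two remaining places to one team.

In (a), a team of $p$ has a larger loss than any team of $q$, by at least

$$\delta s_t^2\alpha^2\Big(\frac14-\frac1{16}-\frac18\Big)>0.$$

In (b), the detector's loss minus the worker's is $\frac\delta2(x_V^2-y_V^2)$, and the worker wins ties. $\square$

**Lemma 4.** Suppose a bad team is selected at a regular model in round $t$. Then the next model is regular, and:

(a) If $p$ is not the target, $u_p$ is multiplied by at most $1-2\delta s_t/m$.

(b) If $\sigma$ is the sum of $u_p$ over a set of states containing the target, its next value is at least $\min\{\alpha,\ \sigma+\delta s_t/(2m)\}$.

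(c) Every tank changes by at most $4\tau s_t$, and the detector for $V$ decreases $V$.

(d) The worker of $q$ adds $\Delta_t\mathbf r(q)$ to the vector of tanks. The numbers $\Delta_t>0$ do not depend on $q$ or the model, and $\sum_t\Delta_t=\infty$.

*Proof.* Write $s=s_t$ and $s'=s_{t+1}$. With $i,j$ ranging over the steps of this round, let

$$P(h)=\prod_i(1-\eta_ih),\qquad\psi(h)=\frac{1-P(h)}h=\sum_i\eta_i\prod_{j<i}(1-\eta_jh).$$

Local training on $\frac h2c^2+gc$ sends $c$ to $P(h)c-g\psi(h)$. Admissibility gives $\eta_{i+1}\ge\eta_i(1-\eta_i)$, and

$$P(1)\le s'/s\le1,\qquad s/s'\le1+\tau s\le\tau.\tag{6}$$

*The coordinate $z$.* All curvatures are 1, and the linear coefficients in the cohort average to $-1+\frac2m\cdot\frac m2=0$. Hence $z$ stays zero.

*The other coordinates.* A coordinate of level $\ell$ that does not belong to the target is multiplied by

$$\phi_\ell=\frac{(m-2)P(1)+2P(1+\ell\delta)}m.$$

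These factors decrease in $\ell$. Since $P(1+\delta)/P(1)\le1-\delta s$, for $1\le\ell\le4$ we have

$$0<P(L)\le\phi_\ell\le P(1)\,(1-2\delta s/m).\tag{7}$$

On each target coordinate, one member has level $\ell-1$ and linear coefficient $-1$. The other has level $\ell+1$ and linear coefficient $+1$. Both target coordinates therefore undergo the same update,

$$c\mapsto\frac{\phi_{\ell-1}+\phi_{\ell+1}}2\,c+\omega,\qquad\omega=\frac{\psi(1+(\ell-1)\delta)-\psi(1+(\ell+1)\delta)}m.$$

The $k$-th summand of $\psi$ contributes between $0$ and $2\delta(k-1)s^2$ to this difference. The second summand exists because $\tau\ge2$, and it contributes $2\delta\eta_{t\tau}\eta_{t\tau+1}\ge\delta s^2$. By (6),

$$\delta s/m\le\omega/s'\le\delta\tau^3s/m.\tag{8}$$

Inequalities (6)–(8) prove (a), preserve $0\le u_p\le\tau^3$, and show that $\varrho/s_t$ does not increase. The next model is thus regular.

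They also show that the next value of $\sigma$ is at least $P(L)\sigma+\delta s/m$. This expression increases with $\sigma$. Since $P(L)\ge1-2\tau s$, it is at least $\sigma+\delta s/(2m)$ when $\sigma\le\alpha$. This proves (b).

A tank with levels $(\ell,\ell')$ changes by $\log_2(\phi_\ell/\phi_{\ell'})$. This is negative for $(4,1)$, and its absolute value is always at most $-\log_2P(L)\le2L\tau s\le4\tau s$. This proves (c). Finally, (d) holds with

$$\Delta_t=\log_2\frac{\phi_2}{\phi_3}\ge\phi_2-\phi_3\ge\frac{2\delta}m\Big(\frac34\Big)^\tau s_t.\qquad\square$$

The next lemma shows that the clients carry out one transition of the pouring machine with bounded error.

**Lemma 5.** Suppose the model is locked at $q\ne\mathsf{halt}$, with tank vector $\mathbf v$. Let $V$ be the smallest tank drained by $q$, and suppose its content $D$ is nonnegative. Put

$$q'=\operatorname{next}(q,V),\qquad\mathbf v'=\mathbf v+D\,\mathbf r(q).$$

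Assume that in $\mathbf v'$, every tank other than $V$ that is drained by $q$ or $q'$ exceeds $E$. Then the worker of $q$ is selected first, and after finitely many rounds of bad teams the following holds:

- if $q'\ne\mathsf{halt}$, the model is locked at $q'$ and every tank is within $E$ of its value in $\mathbf v'$;
- if $q'=\mathsf{halt}$, the good team is selected.

*Proof.* While $V\ge0$, Lemma 3 selects the worker of $q$, and Lemma 4(a,b) preserves the lock. By Lemma 4(c,d), $V$ becomes negative after finitely many rounds. At that moment every tank is within $\tau$ of $\mathbf v'$.

Consider the shortest following stretch of duration at least $\Theta$, stopping earlier if the good team is selected. We claim that each round of this stretch selects either the detector of $q$ for $V$ or the worker of $q'$.

Suppose this has held so far. All bad teams used in the stretch have had target $q'$. By Lemma 4(a,b),

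$$u_q+u_{q'}\ge\alpha,\qquad u_p\le\alpha/4\quad\text{for }p\notin\{q,q'\}.$$

By Lemma 3(a), the selected team belongs to $q$ or $q'$.

By Lemma 4(c), every tank is within $\tau+4\tau(\Theta+\frac14)<E$ of $\mathbf v'$. So all tanks drained by $q$ or $q'$, other than $V$, are positive. The tank $V$ is still negative, because its detector decreases it and, by (3), the worker of $q'$ leaves it unchanged. Lemma 3(b) now proves the claim.

If the stretch is completed, Lemma 4(a,b) gives $u_{q'}\ge\alpha$, and $u_p\le\tau^3e^{-2\delta\Theta/m}\le\alpha/4$ for every $p\ne q'$. The model is then locked at $q'$. If $q'=\mathsf{halt}$, Lemma 3(a) selects the good team next. By the claim, the stretch can stop early only when $q'=\mathsf{halt}$. $\square$

**Lemma 6.** If the good team is selected at a regular model, then it is selected in every later round, and $\operatorname{err}(w^{(t)})=O(t^{-2})$.

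*Proof.* Let $s$ be the value of $s_t$ in that round. Comparing the good team with the worker of any other state $p$ in (5) gives

$$c_p^2-c_{\mathsf{halt}}^2\le2\varrho^2\le\alpha^2s^2/8.$$

A round of the good team multiplies $c_p$ by $\phi_3$ and $c_{\mathsf{halt}}$ by $\phi_2$, where $\phi_3<\phi_2<1$. So the bound $c_p^2-c_{\mathsf{halt}}^2\le\alpha^2s^2/8$ persists. The relations $c_p=c'_p$ and $\varrho\le\alpha s/4$ persist as well.

After the first such round $z\ge s$, and $z$ continues to increase. By (5), every bad team then has a larger loss than the good team, by at least $ms/2-\delta\alpha^2s^2/4>0$. The cohort therefore remains $\mathcal G$.

From then on, each round multiplies $\|w-w^*\|$ by at most $P(1)$. Since $\eta_i\ge1/(i+1/\eta_0)$, we obtain $\|w^{(t)}-w^*\|=O(1/t)$. $\square$

### C.2 PROOF OF THEOREM 2

Let $M=10^5E$ and take the initial tank contents

$$A_1=2^{n+1}M,\qquad A_2=2M,\qquad B_1=B_2=3M,\qquad I=J=K=0.$$

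Set $y_V=2^{-\nu}$ and $x_V=2^{V-\nu}$, with the integer $\nu$ large enough that $\varrho\le\alpha\eta_0/4$. For the first state $q_0$, set $c_{q_0}=c'_{q_0}=\alpha\eta_0$. Set all other coordinates to zero. This model is rational, computable, inside the unit ball, and locked at $q_0$.

Lemma 7 below shows that errors of size $E$ never cause a wrong branch or violate the hypotheses of Lemma 5. Applying Lemma 5 repeatedly, the clients follow the computation of $\mathcal M$.

If $\mathcal M$ halts, the good team is eventually selected at a regular model, and Lemma 6 gives (a). Otherwise only bad teams are selected. The state then changes infinitely often, and each state's worker is selected in turn. This gives (b).

Every non-halting instruction takes at least one round of a bad team. Until the good team has trained, $z=0$ and hence $\operatorname{err}(w)\ge F_0(w)\ge1/2$. This gives (c). $\square$

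**Lemma 7.** Start the pouring machine from the contents above, and perturb every tank by at most $E$ after every transition. The machine still follows the computation of $\mathcal M$, and the hypotheses of Lemma 5 on the tanks hold at every transition.

*Proof.* We first track one routine. The subscript $0$ denotes contents at its start.

After Double($V$), the tank $V$ is within $10E$ of $2V_0+I_0+J_0+K_0$. The other main tanks have moved by at most $4E$. Each scratch tank has absolute value at most $3E$.

After Compare, each compared tank $V$ is within $6E$ of $V_0+I_0+K_0$. The other main tanks have moved by at most $3E$. Also $|I|,|K|\le2E$ and $|J|\le|J_0|+3E$.

Two comparisons are never consecutive, so the scratch tanks have absolute value at most $6E$ between routines. Each routine therefore produces its intended effect on every main tank up to an error of $30E$.

Call the contents in the unperturbed run *nominal*. We show by induction over routines that the branches are correct and that, between routines, every main tank is within 1% of nominal.

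Number the instructions $j=0,1,\dots$. Between the routines of instruction $j$, nominal main contents are at least $2^{j+1}M$, so actual contents are at least $2^jM$. One routine thus changes the ratio of actual to nominal content by a factor within $1\pm30E/(2^jM)$. The sum of all these relative errors is at most

$$\sum_{j\ge0}6\cdot\frac{30E}{2^jM}=0.0036.$$

This preserves the 1% bound.

In a comparison, the nominal ratio $A_i/B_i$ is $2/3$ if $n_i=0$ and at least $4/3$ otherwise. The actual contents are therefore in the correct order and differ by more than $M/2>E$. Finally, any tank about to be drained holds at least $M-30E>E$. These are the required hypotheses. $\square$

### C.3 PROOF OF COROLLARY 1

Let $w_n$ be the initial model constructed for input $n$. These models are distinct. By Theorem 2, each property in (a) holds from $w_n$ exactly when $\mathcal M$ halts on $n$.

For (b), the set $\{n:B(w_n)<1/2\}$ is decidable, and by Theorem 2(c) it is contained in the halting set. It must omit infinitely many halting inputs, since otherwise the halting set would be decidable.

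For (c), Theorem 2(a,c) would imply that a halting computation executes at most $2C(w_n)$ non-halting instructions. Running $\mathcal M$ for that long would decide halting. $\square$

## D DISCUSSION

### D.1 COMPARISON WITH EARLIER RESULTS

**Loss-based selection.** Shen and Sanghavi (2019), Shah et al. (2020) and Haddock et al. (2026) give sufficient conditions under which selecting small losses approaches the clean solution. Haddock et al., for example, require good losses to vanish at the optimum and bad losses to be nonnegative. Our bad clients have lower minimal loss than the good ones, so there is no conflict. Theorem 1 makes no assumption relating good and bad clients, and it does not assert that the final cohort is clean.

**Finite termination.** The concentration steps of Rousseeuw and Van Driessen (2006) terminate because they refit each subset exactly, which leaves finitely many possible models. That argument is unavailable for gradient steps. Standard results on identifying an active set assume non-degeneracy (Hare and Lewis, 2004). Theorem 1 allows any number of cohorts to tie at the limit.

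**Hardness of learning dynamics.** Lloyd's method can take exponentially many iterations (Vattani, 2011), and predicting its output is PSPACE-complete (Roughgarden and Wang, 2016). It is nevertheless a finite-state process, and hence decidable. Undecidability is known for general piecewise affine maps (Koiran et al., 1994) and hybrid automata (Henzinger et al., 1998), where the switching rule and the dynamics can be chosen independently. Here the same strongly convex losses determine both. Theorem 1 shows that this restriction prevents universal computation at $\tau=1$ with a constant step size. To our knowledge, neither side of this dichotomy was known.

### D.2 SENSITIVITY TO THE ASSUMPTIONS

**Blocking percentage.** In Theorem 2 the cohort size equals the number of good clients, so the blocking percentage is exactly right. The bad fraction $b/(m+b)$ tends to zero as $m$ grows.

**Heterogeneity.** The example has local-global gap $\Gamma_g=0$. The skews at the optimum in the FedSRC bound are normalized by $\Gamma_g$ and are then undefined, so that bound is not contradicted. A positive gap does not remove the obstruction. For $m\ge4$, add a coordinate $\xi$, add $\xi^2/2$ to every loss, and add $+\xi$ and $-\xi$ to two anchors. From $\xi=0$ the run is unchanged, and $\Gamma_g=1/m$.

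**Noise and exactness.** The construction uses exact gradients, exact loss comparisons, and initial models satisfying $z=0$ and $c_p=c'_p$. It limits every guarantee that covers the noiseless case. We make no claim for noisy gradients or randomly perturbed instances.

**Step sizes.** Settling at $\tau=1$ and undecidability at $\tau\ge2$ both cover the $1/t$ schedule. Decidability at $\tau=1$ is proved only for constant steps.
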